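\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
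\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\title{\large\textbf{STRONG FAITHFULNESS ON PROCESS GRAPHS}\\
\normalsize\textbf{QUANTITATIVE TREK SEPARATION FOR SVAR PROCESSES WITH RANDOMLY PERTURBED LAG COEFFICIENTS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based causal discovery from finite samples needs dependence to be bounded away from zero where the graph does not impose independence. In static linear models this strong faithfulness condition fails for most parameters of large graphs. We show that the picture changes for structural vector autoregressive (SVAR) processes, analysed on their process graph, once the links act at enough lags. Let the coefficients of every link be perturbed by independent Gaussian noise at $m\geq2$ lags. Our main result is a quantitative trek separation theorem. The probability that the process is stable and that a normalised minor of its spectrum falls short, by a factor $\eps$, of the local weight of a trek system with $\ell$ links is at most $(C^\ell\eps)^{cm}$. The constants are absolute. Latent processes and feedback are allowed, as long as the contemporaneous effects are acyclic.

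We apply the theorem to well-conditioned processes on graphs with $n$ vertices and bounded degree, under small bounded perturbations at consecutive lags. With probability $1-O(ne^{-m})$, all $d$-connections of bounded length, given all conditioning sets, have a margin that does not depend on $n$. This can fail when $m=o(\log n)$. If the graph is also acyclic and fully observed, partial coherence tests recover its Markov equivalence class from $O(n^{O(1/m)}p\log(np))$ observations, where $p$ is the order of the process. On this class every method needs $\Omega(n^{2/(3m)})$ observations.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Causal discovery; SVAR processes; spectral density; strong faithfulness; trek separation}

\section{Introduction}
Can the causal structure of a large system be learned from a short record? Constraint-based methods such as the PC and FCI algorithms \cite{sgs} match the conditional independences in the data with the $d$-separations of a graph. They rely on \emph{faithfulness}, the assumption that variables which the graph connects are dependent. Faithfulness can fail, because the contributions of different paths can cancel. It is usually defended on the ground that cancellations occur only on a negligible set of parameters \cite{sgs,boeken}.

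This defence does not extend to finite samples, where a near cancellation does as much harm as an exact one \cite{robins}. Uniform and high-dimensional guarantees therefore assume \emph{strong faithfulness}, which requires the relevant partial correlations to exceed a margin $\lambda$ \cite{zhang,kalisch}. Uhler et al.\ \cite{uhler} showed that this assumption is atypical for linear Gaussian models. Already for a tree on $n$ vertices with uniformly distributed coefficients, it fails with probability at least $1-(1-\lambda)^{n-1}$. Their general upper bound on the failure probability involves unspecified \L{}ojasiewicz constants, and Lin et al.\ \cite{lin} studied the asymptotics as $\lambda\to0$ for fixed graphs.

For time series there are two graphs to choose from. The time series graph has a vertex for each process at each time, whereas the process graph has a single vertex for each process. Separation on the process graph constrains the spectral density \cite{dahlhaus,materassi,part1}. Reiter et al.\ \cite{part2} proved that, for generic structural vector autoregressive (SVAR) processes on acyclic process graphs, the minors of the spectrum characterise $d$-separation and the $t$-separation of \cite{std}. They proposed to estimate the process graph by testing these minors, and asked what this would cost statistically. A frequency domain PC algorithm has been given under faithfulness \cite{wienerpc}, and sample complexity bounds are known when all noise processes have the same spectrum \cite{veedu}. To our knowledge, no bound on the probability of near cancellations in the spectrum has been available.

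In this paper we give such a bound and use it to address the question of \cite{part2}. Two paths between processes cancel only if they cancel at all frequencies, and we show that this becomes exponentially unlikely as the number of lags grows. We work in the setting of smoothed analysis \cite{spielman}: the process is arbitrary, and its link coefficients are randomly perturbed. Throughout, the contemporaneous effects are acyclic, but the process graph may have cycles.

\textsc{Quantitative trek separation}. Section \ref{sec:main} contains the main result, which we state here informally.

\begin{theorem}[Trek separation with a margin]
Let the coefficients of every link be perturbed by independent Gaussian noise at $m\geq2$ lags. Suppose that two sets of processes are joined by a trek system without sided intersection that has $\ell\geq1$ links. The probability that the process is stable and that the corresponding normalised minor of the spectrum has geometric mean at most $\eps\lambda^\ell$ is at most $(C^\ell\eps)^{m/16}$. Here $C$ is absolute, and $\lambda$ depends only on the size of the perturbation and on the degrees, coefficients and prediction variances of the processes on the treks.
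\end{theorem}

Neither the size of the graph nor the size of the minor enters the bound. For consecutive lags the exponent can be taken arbitrarily close to $\lfloor m/2\rfloor$, at the expense of the constant $C$, and it cannot exceed $m/2$.

\textsc{Strong faithfulness}. Section \ref{sec:faithful} treats well-conditioned processes on graphs with $n$ vertices and bounded degree. The perturbations are now small and bounded and act at $m\geq2$ consecutive lags. The unperturbed process may be unfaithful.

\begin{theorem}[Strong faithfulness of processes]
In this setting, fix $\ell_0$. With probability $1-O(ne^{-m})$, the mean partial coherence of every $d$-connection of length at most $\ell_0$, given any conditioning set, exceeds a positive constant that does not depend on $n$. If $m=o(\log n)$, this can fail for $\ell_0=1$ with probability tending to one, although all links are strong.
\end{theorem}

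\textsc{Causal structure identification}. Section \ref{sec:samples} turns this into a statement about data.

\begin{theorem}[Sample complexity]
In the same setting, let the process have order $p$ and an acyclic, fully observed process graph. Partial coherence tests recover the Markov equivalence class with probability at least $1-2/n$ from $O(n^{O(1/m)}p\log(np))$ observations. This is $O(\log^2n)$ when $m$ and $p$ are of order $\log n$. No method succeeds on the whole class with fewer than $cn^{2/(3m)}$ observations.
\end{theorem}

The test itself remains valid with latent processes and feedback, where it detects all $d$-connections of bounded length. The gain comes from working on the process graph. On the time series graph of the same random processes, the obstruction of \cite{uhler} persists for every $m$ (Remark \ref{rem:tsg}).

The proof of the main result has three parts. A projection reduces the minor to a determinant in the links that leave the treks, and Jensen's formula controls the rest of the graph. At a single frequency, we bound a negative moment of this determinant, one process at a time. Finally, we show that the unit circle behaves like a number of independent frequencies proportional to $m$. The second part is in the spirit of the Carbery--Wright inequality \cite{carbery}. For a single centred link, the third part is related to the volume formulas for the Mahler measure in \cite{chern}.

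\section{Preliminaries}
Let $V$ be a set of $n$ process indices. We use the terminology of \cite{part2}. A \emph{time series graph} $\G$ specifies the finitely many lags $k\geq0$ at which $u\in V$ acts on $v\in V$, written $u\to_kv$. The largest lag is the \emph{order} $p$. The \emph{process graph} $G$ has a link $u\to v$ if $u\neq v$ and $u\to_kv$ for some $k$. We assume that the relations of lag zero contain no loop and no directed cycle. Any subset of the processes may be latent.

\subsection{The spectrum of an SVAR process}
An SVAR process on $\G$ satisfies
\[
\X_v(t)=\sum_{u\to_kv}\phi_{u,v}(k)\,\X_u(t-k)+\eta_v(t),
\]
where the $\eta_v(t)$ are independent centred Gaussian variables with variances $\omega_v>0$. Dividing $\X_v$ by $\sqrt{\omega_v}$ changes none of the coherences or test statistics below. We therefore state all coefficients in these standardised units, in which the noise variances equal one. The original variances are arbitrary and unknown.

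The \emph{lag polynomials} are $\varphi_{u,v}(z)=\sum_k\phi_{u,v}(k)z^k$, and we write $\|\varphi_{u,v}\|^2=\sum_k\phi_{u,v}(k)^2$. Let $A(z)=I-\varphi(z)^\top$. Its column $a_v$ has the entries
\[
a_v(w)=\delta_{v,w}-\varphi_{v,w},
\]
so it involves only the auto-dependence of $v$ and the links that leave $v$. The process is \emph{stable} if $A(z)$ is invertible for $|z|\leq1$. In this case its spectrum on the unit circle $S^1$ and the inverse spectrum are
\[
\sd=A^{-1}A^{-*},\qquad \Theta=\sd^{-1}=A^*A,
\]
where $*$ denotes the conjugate transpose.

\subsection{Coherence}
For a function $f$ on $S^1$, let $\av f$ be its mean with respect to the uniform measure and let $\M(f)=\exp\av{\log|f|}$ be its geometric mean. The geometric mean is multiplicative, and $\M(f)\leq\av{|f|}\leq\av{|f|^2}^{1/2}$. Jensen's formula gives
\begin{equation}\label{eq:jensen}
\M(f)\geq|f(0)|\quad\text{if $f$ is holomorphic near the closed unit disk.}
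\end{equation}
By the Kolmogorov--Szeg\H{o} formula, $\M(\sd_{v,v})$ is the one-step prediction variance of $\X_v$ from its own past. It is at most the variance of $\X_v$.

For sets $X,Y\subset V$ of equal size, the \emph{coherence} is the normalised minor
\[
\kappa_{X,Y}=\frac{|\det[\sd]_{X,Y}|}{(\det[\sd]_{X,X}\det[\sd]_{Y,Y})^{1/2}}\in[0,1].
\]
Jacobi's identity for complementary minors shows that
\begin{equation}\label{eq:jacobi}
\kappa_{X,Y}=\frac{|\det[\Theta]_{Y^c,X^c}|}{(\det[\Theta]_{X^c,X^c}\det[\Theta]_{Y^c,Y^c})^{1/2}}.
\end{equation}
For distinct $x,y\notin Z$, the function $\rho_{x,y\mid Z}=\kappa_{Z\cup\{x\},Z\cup\{y\}}$ is the modulus of the usual \emph{partial coherence} \cite{brillinger}. It vanishes identically exactly when $\X_x$ and $\X_y$ are conditionally independent given the whole process $\X_Z$. A lower bound on $\M(\rho_{x,y\mid Z})$ also bounds $\av{\rho_{x,y\mid Z}}$ from below, and hence the conditional mutual information rate $-\frac12\av{\log(1-\rho_{x,y\mid Z}^2)}$.

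\subsection{Trek systems and open walks}
\begin{definition}
A \emph{trek system} from $X$ to $Y$ consists of a set $U$ of $|X|=|Y|$ vertices, called tops, and two families of directed paths without repeated vertices. The \emph{left} paths are vertex-disjoint and lead from $U$ onto $X$. The \emph{right} paths are vertex-disjoint and lead from $U$ onto $Y$. A path may consist of a single vertex, and the two paths from a top form a \emph{trek}. The \emph{length} of the system is the number of links on the left paths plus the number on the right paths. We write $\ell(X,Y)$ for the least length of such a system, and $\ell(X,Y)=\infty$ if there is none.
\end{definition}

These are the trek systems without sided intersection of \cite{std}. One exists exactly when $X$ and $Y$ cannot be $t$-separated by fewer than $|X|$ vertices.

A walk between $x$ and $y$ may repeat vertices and may traverse links in either direction. It is \emph{open} given $Z$ if all its colliders lie in $Z$ and all its other interior vertices lie outside $Z$. The vertices $x$ and $y$ are \emph{$d$-connected} given $Z$ if there is an open walk between them, which is equivalent to the usual definition by paths \cite{koster}. The least number of links on such a walk is the \emph{length} $\ell(x,y\mid Z)$ of the $d$-connection.

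\begin{lemma}\label{lem:graph}
(1) If the process is stable and $\ell(X,Y)=\infty$, then $\kappa_{X,Y}=0$. (2) It holds that $\ell(Z\cup\{x\},Z\cup\{y\})=\ell(x,y\mid Z)$.
\end{lemma}

Apart from the bookkeeping of lengths, this is known \cite{spirtes95,std,dst}. Appendix \ref{app:graph} gives a short proof.

\section{Quantitative trek separation}\label{sec:main}
In this section we bound $\kappa_{X,Y}$ from below in terms of a single trek system, whatever other treks the graph contains.

\begin{definition}[Gaussian perturbation]\label{def:gauss}
Fix $\sigma>0$ and arbitrary lag polynomials $\varphi^0$ on $\G$. For each link $e$ of $G$, fix a set $I_e$ of $m$ lags at which $e$ acts in $\G$. The \emph{Gaussian perturbation} of $\varphi^0$ is
\[
\varphi_e=\varphi^0_e+\xi_e,\qquad \xi_e(z)=\frac{\sigma}{\sqrt m}\sum_{k\in I_e}g_{e,k}z^k,
\]
with independent standard normal variables $g_{e,k}$. The polynomials $\varphi_{v,v}=\varphi^0_{v,v}$ are not perturbed. The lags are \emph{consecutive} if each $I_e$ is an interval, whose position may depend on $e$.
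\end{definition}

Note that $\E\|\xi_e\|^2=\sigma^2$ for every $m$, so more lags do not mean a larger perturbation.

Let $\T$ be a trek system of length $\ell\geq1$, and let $P$ be the set of endpoints of its links. Let $d\geq1$ bound the number of children of the vertices in $P$. For a stable process we define, in terms of the perturbed coefficients,
\begin{align*}
b_1^2&=\sigma^2+\max_{v\in P}\sum_{w\neq v}\|\varphi_{v,w}\|^2,\\
b_2^2&=\max_{v\in P}\max\Big\{\M(\sd_{v,v}),\ 1+\sum_{w\in V}\|\varphi_{v,w}\|^2\Big\},
\end{align*}
and we call $\lambda_\T=\sigma^2/(d^4b_1b_2^4)$ the \emph{weight per link} of $\T$. When $d$ and $b_2$ are bounded, it is at least of order $\sigma^2$ for $\sigma\leq1$. It is of order $\sigma$ if, in addition, the links that leave $P$ have size of order $\sigma$.

\begin{theorem}[Quantitative trek separation]\label{thm:main}
For every $s\in(0,1)$ there is a constant $C_s$ with the following property. Consider a Gaussian perturbation with $m\geq2$. Put $\nu=\lfloor m/2\rfloor$ if the lags are consecutive and $\nu=m/8$ otherwise. If $\T$ is a trek system from $X$ to $Y$ of length $\ell\geq1$, then for every $\eps>0$
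\[
\Prob\big(\text{the process is stable and }\M(\kappa_{X,Y})\leq\eps\lambda_\T^\ell\big)\leq(C_s^\ell\eps)^{s\nu}.
\]
The bound also holds if the perturbations of the links that do not leave $P$ are fixed at arbitrary values.
\end{theorem}

If $G$ is acyclic, stability depends only on the $\varphi_{v,v}$ and is not affected by the perturbation. Taking $s=1/2$ and $\eps=(e^{-16}/C_{1/2})^\ell$ gives the following.

\begin{corollary}
There is an absolute constant $c>0$ such that the following holds for a Gaussian perturbation with $m\geq2$ and any fixed trek systems $\T_1,\dots,\T_k$, where $\T_i$ leads from $X_i$ to $Y_i$ and has length $\ell_i\geq1$. With probability at least $1-ke^{-m}$, either the process is unstable or $\M(\kappa_{X_i,Y_i})>(c\lambda_{\T_i})^{\ell_i}$ for all $i$.
\end{corollary}

\begin{example}[The exponent cannot exceed $m/2$]
Let $G$ consist of $x\to v\leftarrow y$ and $v\to u$, and let $\varphi^0=0$ and $\sigma\leq1$. Given $Z=\{u\}$, the connection between $x$ and $y$ has length $4$. The conditional inverse spectrum of $(\X_x,\X_y)$ is
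\[
I+\frac{|\varphi_{v,u}|^2}{1+|\varphi_{v,u}|^2}f^*f,\qquad f=(\varphi_{x,v},\varphi_{y,v}),
\]
so $\rho_{x,y\mid Z}\leq|\varphi_{x,v}||\varphi_{y,v}||\varphi_{v,u}|^2$. For $\eps\leq1$, the event that $\|\varphi_{x,v}\|,\|\varphi_{y,v}\|\leq2\sigma$ and $\|\varphi_{v,u}\|^2\leq\eps\sigma^2$ has probability at least $\frac14\eps^{m/2}$. On this event $b_1^2\leq5\sigma^2$ and $b_2^2\leq18$. Hence $\M(\rho_{x,y\mid Z})\leq4\eps\sigma^4\leq C\eps\lambda_\T^4$ with an absolute constant $C$.
\end{example}

The rest of this section proves Theorem \ref{thm:main}.

\subsection{Localising the minor}
Let $W$ be the set of vertices that lie on no trek of $\T$. A vertex outside $P\cup W$ forms a trek by itself and belongs to $X\cap Y$. Hence
\[
X^c=W\cup(P\setminus X),\qquad Y^c=W\cup(P\setminus Y).
\]
Let $R=P\setminus U$. Each vertex of $R$ is the head of a link of $\T$, so $|R|\leq\ell$. Also $|P|\leq2\ell$.

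For $v\in P\setminus X$, let $\alpha(v)$ be the successor of $v$ on its left path, and let $\alpha(v)=v$ if $v$ lies on no left path. Define $\beta$ on $P\setminus Y$ in the same way from the right paths. Since the paths on each side are disjoint, $\alpha\colon P\setminus X\to R$ and $\beta\colon P\setminus Y\to R$ are bijections. Exactly $\ell$ of the $2|R|$ values $\alpha(v),\beta(v)$ differ from their argument. A vertex $v\in P\setminus(X\cup Y)$ has a successor on at least one side, so
\begin{equation}\label{eq:notdiag}
(\alpha(v),\beta(v))\neq(v,v).
\end{equation}

Let $\Pi(z)$ be the orthogonal projection of $\C^V$ onto the orthogonal complement of the columns $a_w(z)$, $w\in W$. It does not depend on the links that leave $P$. We put
\[
N=\det\big(a_u^*\,\Pi\,a_v\big)_{u\in P\setminus Y,\ v\in P\setminus X}.
\]

\begin{lemma}\label{lem:local}
If the process is stable, then on $S^1$
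\[
\kappa_{X,Y}\geq\frac{|N|}{\prod_{v\in P\setminus X}\|a_v\|\prod_{v\in P\setminus Y}\|a_v\|},
\]
and $\M(\det[\Pi]_{R,R})\geq b_2^{-2|R|}$.
\end{lemma}

\begin{proof}
The matrix $\Theta$ is the Gram matrix of the columns $a_v$. The Schur complement of $[\Theta]_{W,W}$ therefore has the entries $a_u^*\Pi a_v$. Taking this Schur complement in the three determinants of \eqref{eq:jacobi} cancels the factor $\det[\Theta]_{W,W}$. The numerator becomes $|N|$. The denominator is bounded by Hadamard's inequality and $\|\Pi a_v\|\leq\|a_v\|$.

For the second claim let $E=[A^{-*}]_{V,R}$. Since $R\cap W=\emptyset$, the columns of $E$ are orthogonal to all $a_w$ with $w\in W$. Thus $\Pi\succeq E(E^*E)^{-1}E^*$, where $E^*E=[\sd]_{R,R}$. Taking principal minors and using Hadamard's inequality again gives
\[
\det[\Pi]_{R,R}\geq\frac{|\det[A^{-1}]_{R,R}|^2}{\prod_{v\in R}\sd_{v,v}}.
\]
By stability, $\det[A^{-1}]_{R,R}$ is holomorphic near the closed unit disk. Its value at $0$ is $1$, because $A(0)$ is unit triangular in a topological order of the contemporaneous effects. By \eqref{eq:jensen}, its geometric mean is at least $1$.
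\end{proof}

The minor $\det[A^{-1}]_{R,R}$ may well vanish at individual frequencies. It is the causality of the filters that bounds its geometric mean, and this is why we work with $\M$.

\subsection{A bound at a single frequency}
A complex Gaussian variable $\zeta$ is \emph{circular with variance $\tau^2$} if its real and imaginary parts are independent and centred with variance $\tau^2/2$. The following lemma is proved in Appendix \ref{app:column}. In it, and in the definition of $F$ below, a ratio with numerator zero is read as zero.

\begin{lemma}\label{lem:column}
Let $0<s<1$ and $\tau>0$. Let $c_0\in\C$ be fixed, and let $c_i=\mu_i+\zeta_i$ for $1\leq i\leq k$, where the $\mu_i\in\C$ are fixed and the $\zeta_i$ are independent and circular with variance $\tau^2$. Put
\[
t_0=\frac{\tau|c_0|}{(\tau^2+\sum_{i\geq1}|c_i|^2)^{1/2}},\qquad t_i=\tau\quad(i\geq1).
\]
There is a constant $C\geq1$, depending only on $s$, such that:
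\begin{enumerate}
\item If $Q=\sum_{i\geq0}\gamma_ic_i$, then $\E(t_i|\gamma_i|/|Q|)^s\leq C$ for every $i$.
\item If $Q=\sum_{i,j\geq0}\gamma_{i,j}\bar c_ic_j$, then $\E(t_it_j|\gamma_{i,j}|/|Q|)^s\leq C$ for every $(i,j)\neq(0,0)$.
\end{enumerate}
\end{lemma}

We apply the lemma to the columns of $A$, with $a_v(v)$ in the role of $c_0$. Given numbers $\tau_v>0$ for $v\in P$, we put
\[
t_{v,v}=\frac{\tau_v|a_v(v)|}{(\tau_v^2+\sum_{w\neq v}|a_v(w)|^2)^{1/2}},\qquad t_{v,w}=\tau_v\quad(w\neq v),
\]
and
\begin{equation}\label{eq:F}
F=\frac{\det[\Pi]_{R,R}}{|N|}\prod_{v\in P\setminus X}t_{v,\alpha(v)}\prod_{v\in P\setminus Y}t_{v,\beta(v)}.
\end{equation}
Thus $F$ is large when $N$ is much smaller than the contribution of $\T$.

\begin{lemma}\label{lem:single}
Fix a frequency, the projection $\Pi$ and the entries $a_v(v)$. Suppose that for each link $v\to w$ with $v\in P$ the entry $a_v(w)$ is a constant plus a circular Gaussian variable with variance $\tau_v^2$, and that these variables are independent. Then $\E F^s\leq C^{2\ell}$, with $C$ as in Lemma \ref{lem:column}.
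\end{lemma}

\begin{proof}
We may assume that the numerator of $F$ is not zero, which is a deterministic condition. Enumerate $P\setminus(X\cap Y)$ as $v_1,\dots,v_h$, so that $h\leq2\ell$. Let $e_w$ denote the standard basis vectors. Define $N_j$ from $N$ by replacing, for all $i\leq j$, the vector $a_{v_i}$ by $e_{\alpha(v_i)}$ where it stands to the right of $\Pi$, and by $e_{\beta(v_i)}$ where it stands to the left. Then $N_0=N$. Since $\alpha$ and $\beta$ are bijections onto $R$, we have $|N_h|=\det[\Pi]_{R,R}$.

By multilinearity of the determinant, $N_{j-1}$ is a linear, antilinear or sesquilinear form in $a_{v_j}$. Its coefficients depend only on $\Pi$ and on $a_{v_{j+1}},\dots,a_{v_h}$. The coefficient with index $\alpha(v_j)$, $\beta(v_j)$ or $(\beta(v_j),\alpha(v_j))$, respectively, is $N_j$. Let $\theta_j$ be the product of the one or two factors in \eqref{eq:F} that have first index $v_j$. In the sesquilinear case \eqref{eq:notdiag} holds, so in all cases Lemma \ref{lem:column} gives
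\[
\E\big[(\theta_j|N_j|/|N_{j-1}|)^s\,\big|\,a_{v_{j+1}},\dots,a_{v_h}\big]\leq C.
\]
By downward induction, all $N_j$ are almost surely non-zero. Hence $F=\prod_j\theta_j|N_j|/|N_{j-1}|$, and the $j$-th factor does not depend on $a_{v_1},\dots,a_{v_{j-1}}$. Integrating out $a_{v_1},a_{v_2},\dots$ in this order proves the claim.
\end{proof}

\subsection{From one frequency to the unit circle}
We need the geometric Brascamp--Lieb inequality \cite{ball,barthe,bcct} in the following form. Let $g$ be a standard Gaussian vector, and let $\Gamma_1,\dots,\Gamma_J$ be orthogonal projections with $c\sum_j\Gamma_j\preceq I$ for some $c>0$. Then all measurable $f_j\geq0$ satisfy
\begin{equation}\label{eq:BL}
\E\prod_jf_j(\Gamma_jg)^c\leq\prod_j\big(\E f_j(\Gamma_jg)\big)^c.
\end{equation}
The cited sources state the inequality for Lebesgue measure and weighted projections that sum to $I$. The form \eqref{eq:BL} follows by adding projections of rank one with constant functions, and multiplying each function by the Gaussian density.

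\begin{lemma}\label{lem:circle}
There are deterministic functions $\tau_v\colon S^1\to[0,\sigma]$, $v\in P$, with $\M(\tau_v)\geq\sigma/(3d)^2$, such that the function $F$ defined by \eqref{eq:F} satisfies
\[
\E\big[\mathbf 1_{\mathrm{stable}}\,\M(F)^{s\nu}\big]\leq C^{2\ell\nu}.
\]
This holds for any fixed perturbations of the links that do not leave $P$.
\end{lemma}

\begin{proof}
Fixing those perturbations fixes $\Pi$. For a stable process, the numerator of $F$ has an integrable logarithm by Lemma \ref{lem:local} and \eqref{eq:jensen}, and $N$ is bounded. So $\M(F)\in(0,\infty]$ is well defined. For an integer $J$ and $z\in S^1$, put $z_j=ze^{2\pi\mathrm{i}j/J}$. By convexity of the exponential function,
\[
\M(F)^{s\nu}\leq\Big\langle\prod_{j=1}^JF(z_j)^{s\nu/J}\Big\rangle,
\]
where the mean is over $z$. It therefore suffices to find $J$ such that, for almost every $z$,
\begin{equation}\label{eq:coset}
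\E\prod_{j=1}^JF(z_j)^{s\nu/J}\leq C^{2\ell\nu}.
\end{equation}
We use the following observation in both cases. Suppose that the covariance of a centred Gaussian vector in $\C=\R^2$ has both eigenvalues at least $\tau^2/2$. Then the vector is distributed as a circular variable with variance $\tau^2$ plus an independent remainder. Conditioning on the remainder only changes the constants in Lemma \ref{lem:single}, which are arbitrary.

\textsc{Case 1: consecutive lags.} Take $J=\nu$ and $\tau_v(z)=\sigma|\im z^\nu|/\sqrt3$. Then $\M(\tau_v)=\sigma/(2\sqrt3)$, and $\tau_v(z_j)=\tau_v(z)$ for all $j$. Consider a link $e$ that leaves $P$, with $I_e=\{k,\dots,k+m-1\}$. If $m$ is odd, we condition on its last coefficient. Since $z_j^\nu=z^\nu$, the remaining part of $\xi_e(z_j)$ is
\[
\frac{\sigma}{\sqrt m}\sum_{i=0}^{\nu-1}\big(g_{e,k+i}+z^\nu g_{e,k+i+\nu}\big)z_j^{k+i}.
\]
The $\nu$ variables in brackets are independent. Their covariances have the eigenvalues $1\pm|\re z^\nu|\geq\frac12|\im z^\nu|^2$. As $m\leq3\nu$, we can split off from each of them a circular variable with variance $\frac{m}{3\nu}|\im z^\nu|^2$, and we condition on all remainders. The matrix $(\nu^{-1/2}z_j^{k+i})_{j,i}$ is unitary. So the values $\xi_e(z_1),\dots,\xi_e(z_\nu)$ are now constants plus independent circular variables with variance $\tau_v(z)^2$. Hence $F(z_1),\dots,F(z_\nu)$ are conditionally independent, and \eqref{eq:coset} follows from Lemma \ref{lem:single}.

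\textsc{Case 2: arbitrary lags.} For a link $e$, let $D_e(z)=\frac1m\sum_{k\in I_e}z^{2k}$. Let $B_{e,z}\colon\R^{I_e}\to\C=\R^2$ be the real linear map $g\mapsto m^{-1/2}\sum_kg_kz^k$. The matrix $B_{e,z}B_{e,z}^\top$ has the eigenvalues $(1\pm|D_e(z)|)/2$. We put
\[
\tau_v^2=\sigma^2\min_{e=v\to w}(1-|D_e|),
\]
and $\tau_v=\sigma$ if $v$ has no children. By the observation above and Lemma \ref{lem:single}, $\E F(z)^s\leq C^{2\ell}$ at every $z$ at which all $\tau_v$ are positive.

For $z=e^{\mathrm{i}\theta}$ we have
\[
1-|D_e|\geq\tfrac12(1-|D_e|^2)\geq\frac12\cdot\frac1{m(m-1)}\sum_{k\neq k'\in I_e}\sin^2((k-k')\theta).
\]
The function $|\sin\theta|^{-1/2}$ has mean at most $2$. By convexity, $\av{(1-|D_e|)^{-1/4}}\leq2^{5/4}<3$. Bounding the maximum over at most $d$ links by the sum gives $\M((\sigma/\tau_v)^{1/2})\leq3d$, which is the required bound on $\M(\tau_v)$.

Let $\Gamma_{e,z}$ be the orthogonal projection onto the row space of $B_{e,z}$. If $|D_e(z)|\leq\frac12$, then $\Gamma_{e,z}\preceq4B_{e,z}^\top B_{e,z}$. Otherwise $\Gamma_{e,z}\preceq4|D_e(z)|^2I$. Take $J=2p+1$. The matrix $B_{e,z}^\top B_{e,z}$ has the entries $\frac1m\re z^{k-k'}$, so its average over $z_1,\dots,z_J$ is $I/m$. The average of $|D_e|^2$ over these points is $1/m$. Hence
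\[
\frac1J\sum_{j=1}^J\Gamma_{e,z_j}\preceq\frac8mI.
\]
The same bound holds for the direct sums $\Gamma_j=\bigoplus_e\Gamma_{e,z_j}$ over the links that leave $P$. The variable $F(z_j)$ is a function of $\Gamma_jg$. Now \eqref{eq:BL} with $c=m/(8J)=\nu/J$ gives \eqref{eq:coset}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose the process is stable. By Parseval's identity, $\M(\|a_v\|)\leq b_2$ for $v\in P$, and the denominator of $t_{v,v}$ has geometric mean at most $b_1$. By \eqref{eq:jensen}, $\M(a_v(v))\geq1$. Therefore
\[
\M(t_{v,w})\geq\frac{\sigma}{9d^2}\quad(w\neq v),\qquad \M(t_{v,v})\geq\frac{\sigma}{9d^2b_1}.
\]
The products in \eqref{eq:F} contain $\ell$ factors of the first kind and $2|R|-\ell$ of the second. Lemma \ref{lem:local} now gives
\[
\M(\kappa_{X,Y})\geq\frac1{\M(F)}\cdot\frac{\sigma^\ell(\sigma/b_1)^{2|R|-\ell}}{(9d^2)^{2|R|}\,b_2^{4|R|}}\geq\frac{(\lambda_\T/81)^\ell}{\M(F)},
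\]
where we used $|R|\leq\ell$, $\sigma\leq b_1$ and $b_2\geq1$. On the event in the theorem we thus have $\M(F)\geq1/(81^\ell\eps)$. By Lemma \ref{lem:circle} and Markov's inequality, its probability is at most $C^{2\ell\nu}(81^\ell\eps)^{s\nu}$. This is the claim with $C_s=81C^{2/s}$.
\end{proof}

\section{Strong faithfulness on the process graph}\label{sec:faithful}
We now pass to a class of processes on which stability is automatic and the weights $\lambda_\T$ are uniformly bounded from below.

\begin{definition}[Bounded perturbation]\label{def:bounded}
Let $d,K\geq1$. We call $\varphi^0$ \emph{$(d,K)$-regular} if every vertex of $G$ has at most $d$ parents and at most $d$ children, and if $A^0=I-(\varphi^0)^\top$ satisfies
\[
\|A^0(z)\|\leq K,\qquad\|A^0(z)^{-1}\|\leq K\qquad(|z|\leq1)
\]
in the operator norm. A \emph{bounded perturbation} of such a $\varphi^0$ is a Gaussian perturbation with consecutive lags and $\sigma\leq1/(2dK)$, in which each $\xi_e$ is independently conditioned on $\max_{S^1}|\xi_e|\leq\sigma$.
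\end{definition}

Regularity does not require weak coupling or an acyclic graph, and it allows exact cancellations. Under a bounded perturbation $\|A-A^0\|\leq d\sigma\leq1/(2K)$ on the closed unit disk. So the perturbed process is always stable, and
\begin{equation}\label{eq:cond}
\|A(z)\|\leq2K,\qquad\|A(z)^{-1}\|\leq2K\qquad(|z|\leq1).
\end{equation}

\begin{theorem}[Strong faithfulness]\label{thm:strong}
Consider a bounded perturbation of a $(d,K)$-regular process with $m\geq2$. There is a constant $c(d)\in(0,1)$ such that $\lambda=c(d)\sigma^2K^{-5}$ has the following properties.
\begin{enumerate}
\item If $1\leq\ell(X,Y)<\infty$ and $0<\eps\leq1$, then
\[
\Prob\big(\M(\kappa_{X,Y})\leq\eps\lambda^{\ell(X,Y)}\big)\leq\eps^{m/6}.
\]
\item For every $\ell_0\geq1$ there is a constant $C=C(d,K,\sigma,\ell_0)$ such that, with probability at least $1-Cne^{-m}$,
\[
\av{\rho_{x,y\mid Z}}\geq\tfrac12e^{-6}\lambda^{\ell_0}\quad\text{for all $x,y,Z$ with $\ell(x,y\mid Z)\leq\ell_0$.}
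\]
\end{enumerate}
\end{theorem}

The second part places no restriction on the size of $Z$. With $\ell_0=2$ it gives strong forms of adjacency and orientation faithfulness \cite{ramsey}. Some dependence on the length is unavoidable, since coherence can decay geometrically along a chain. Short connections also play a central role in the static analysis of \cite{sondhi}, where a margin for them is assumed.

\begin{proof}
(1) We first bound the probability of the conditioning event. Up to a power of $z$, each $\xi_e$ is a polynomial of degree less than $m$. By Bernstein's inequality for polynomials, its maximum modulus on $S^1$ is at most twice its maximum modulus on $7m$ equally spaced points. The $14m$ real and imaginary parts at these points are centred Gaussian variables with variance at most $\sigma^2$. Each has modulus at most $\sigma/3$ with probability greater than $1/4$. \v{S}id\'ak's inequality \cite{sidak} states that centred jointly Gaussian variables satisfy such symmetric bounds simultaneously with probability at least the product of the individual probabilities. Hence $\Prob(\max_{S^1}|\xi_e|\leq\sigma)\geq4^{-14m}$, and the conditioned law has density at most $4^{14m}$ with respect to the Gaussian law.

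Let $\T$ be a trek system of length $\ell=\ell(X,Y)$, and condition on the links that do not leave $P$. At most $2\ell d$ links remain. By \eqref{eq:cond} we have $b_1,b_2\leq2K$, so $\lambda_\T\geq\lambda_1\coloneqq\sigma^2/(d^4(2K)^5)$. Theorem \ref{thm:main} with $s=1/2$, together with $m\leq3\nu$, gives for every $\eps'>0$
\[
\Prob\big(\M(\kappa_{X,Y})\leq\eps'\lambda_1^\ell\big)\leq4^{28\ell dm}(C_{1/2}^\ell\eps')^{\nu/2}\leq\big((4^{168d}C_{1/2})^\ell\eps'\big)^{\nu/2}.
\]
The claim follows with $\lambda=\lambda_1/(4^{168d}C_{1/2})$, because $\nu/2\geq m/6$.

(2) We show that distant elements of $Z$ hardly matter, by the classical argument for inverses of band matrices \cite{demko}. Distances refer to the skeleton of $G$. The conditional spectrum of $\X_{Z^c}$ given $\X_Z$ is $([\Theta]_{Z^c,Z^c})^{-1}$. By \eqref{eq:cond}, the eigenvalues of $\Theta$ lie between $(2K)^{-2}$ and $(2K)^2$. Hence
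\[
([\Theta]_{Z^c,Z^c})^{-1}=(2K)^{-2}\sum_{j\geq0}H_Z^j,\qquad H_Z=I-(2K)^{-2}[\Theta]_{Z^c,Z^c},
\]
with $\|H_Z\|\leq1-(2K)^{-4}$. Moreover, $\Theta_{u,v}=0$ if $u$ and $v$ are at distance greater than $2$.

Suppose that $\ell(x,y\mid Z)\leq\ell_0$, and let $Z'$ be the intersection of $Z$ with the ball of radius $\ell_0+2J$ around $x$. For $j\leq J$, the entries of $H_Z^j$ and $H_{Z'}^j$ indexed by $\{x,y\}$ agree. So the conditional spectra of $(\X_x,\X_y)$ given $Z$ and given $Z'$ differ entrywise by at most $2(2K)^2(1-(2K)^{-4})^J$. Their diagonal entries are at least $(2K)^{-2}$. We can therefore choose $J=J(d,K,\sigma,\ell_0)$ such that
\[
|\rho_{x,y\mid Z}-\rho_{x,y\mid Z'}|\leq\tfrac12e^{-6}\lambda^{\ell_0}\quad\text{on }S^1.
\]
A shortest open walk given $Z$ stays in the ball, so $\ell(x,y\mid Z')\leq\ell_0$. As the degrees are bounded, there are at most $Cn$ possible triples $(x,y,Z')$. By Lemma \ref{lem:graph} and part (1) with $\eps=e^{-6}$, each of them satisfies $\av{\rho_{x,y\mid Z'}}\geq e^{-6}\lambda^{\ell_0}$ with probability at least $1-e^{-m}$. A union bound finishes the proof.
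\end{proof}

\begin{remark}[No such margin on the time series graph]\label{rem:tsg}
Let $G$ consist of $n/2$ disjoint links, and consider a bounded perturbation of $\varphi^0=0$. A single perturbed coefficient $\phi_{u,v}(k)$ has a symmetric log-concave density on $[-\sigma,\sigma]$. So it has modulus at most $\eps\sigma$ with probability at least $\eps$. The correlation of the adjacent variables $\X_u(t-k)$ and $\X_v(t)$ has modulus at most $|\phi_{u,v}(k)|$. Thus the margin on the time series graph is at most $\eps\sigma$ with probability at least $1-(1-\eps)^{n/2}$, for every $m$. For the same processes, Theorem \ref{thm:strong} gives a constant margin on the process graph once $m-\log n$ is large.
\end{remark}

\section{Process graph identification from finite samples}\label{sec:samples}
In this section a subset $O\subset V$ of the processes is observed at the times $1,\dots,T$. We bound from above and from below the number of observations needed to learn the process graph.

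\subsection{Partial coherence tests}
Write $T=BL$, and split the record into $B$ consecutive blocks of length $L$. Bartlett's estimator of the spectrum is
\[
\widehat\sd(z)=\frac1B\sum_{j=1}^B\widehat\X_j(z)\widehat\X_j(z)^*,\qquad\widehat\X_j(z)=\frac1{\sqrt L}\sum_{t=(j-1)L+1}^{jL}\X_O(t)z^t.
\]
Let $\widehat\rho_{x,y\mid Z}$ be the average, over the $L$-th roots of unity, of the partial coherence computed from $\widehat\sd$. Given a threshold $\lambda_*$, we \emph{accept} independence of $x$ and $y$ given $Z$ if $\widehat\rho_{x,y\mid Z}<\lambda_*/2$.

\begin{theorem}[Testing without a faithfulness assumption]\label{thm:test}
Consider a bounded perturbation of a $(d,K)$-regular process of order at most $p$, with $m\geq2$. Fix $q\geq0$, $\ell_0\geq1$ and $\delta\in(0,1/2)$, and put $\lambda_*=\lambda^{\ell_0}(\delta n^{-q-2})^{6/m}$. One can choose $B$ and $L$, depending only on $n,m,p,d,K,\sigma,q,\ell_0,\delta$, with
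\[
T\leq C(d,K,\sigma,q,\ell_0)\;p\,\Big(\frac{n^{q+2}}\delta\Big)^{24/m}\log\frac{np}\delta,
\]
such that the following holds with probability at least $1-2\delta$ over the perturbation and the data. For all $x,y\in O$ and $Z\subset O\setminus\{x,y\}$ with $|Z|\leq q$, independence is accepted if $Z$ $d$-separates $x$ and $y$, and it is rejected if $\ell(x,y\mid Z)\leq\ell_0$.
\end{theorem}

\begin{proof}
There are at most $n^{q+2}$ triples. By Theorem \ref{thm:strong}(1) and Lemma \ref{lem:graph}, with probability at least $1-\delta$ all those with $\ell(x,y\mid Z)\leq\ell_0$ satisfy $\av{\rho_{x,y\mid Z}}\geq\lambda_*$. The $d$-separated triples have $\rho_{x,y\mid Z}=0$. Take $L=\lceil Cp\lambda_*^{-2}\rceil$ and $B=\lceil C\lambda_*^{-2}\log(nL/\delta)\rceil$, with $C$ from Lemma \ref{lem:estimate} in Appendix \ref{app:estimate}. By that lemma, all estimation errors are below $\lambda_*/2$ with conditional probability at least $1-\delta$. The bound on $T=BL$ follows because $\log(1/\lambda_*)=O(\log(n/\delta))$.
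\end{proof}

In particular, suppose that all $d$-connections among the triples that an algorithm queries have length at most $\ell_0$. On the event of the theorem, the algorithm then returns the same output as with a $d$-separation oracle. For adjacencies and unshielded colliders, a constant value of $\ell_0$ often suffices, however large the graph is.

Call two observed processes \emph{adjacent} if they are joined by a link or have a common latent parent. A triple $(x,v,y)$ is \emph{unshielded} if $v$ is adjacent to $x$ and $y$, but $x$ and $y$ are not adjacent. Joining the two adjacencies gives a walk from $x$ through $v$ to $y$ with at most four links.

\begin{corollary}\label{cor:pc}
In the setting of Theorem \ref{thm:test} with $\ell_0=4$, suppose that any two non-adjacent observed processes are $d$-separated by at most $q$ observed processes. With probability at least $1-2\delta$, the tests determine all adjacencies, and they determine for every unshielded triple whether its middle vertex is a collider. If $G$ is acyclic and $O=V$, the hypothesis holds with $q=d$, and the tests determine the Markov equivalence class of $G$.
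\end{corollary}

\begin{proof}
We argue on the event of Theorem \ref{thm:test}. An adjacent pair has an open walk of length at most $2$ given any observed set, so no set is accepted for it. For a non-adjacent pair, some set is accepted by hypothesis.

Let $(x,v,y)$ be unshielded, and let $Z$ be any accepted set for $x$ and $y$. Then $Z$ leaves no walk of length at most $4$ open. The interior vertices of a walk that joins the two adjacencies are $v$ and possibly latent non-colliders. So $v\notin Z$ if $v$ is a collider on this walk, and $v\in Z$ otherwise. In particular, the answer does not depend on the choice of the walk.

In an acyclic graph, two non-adjacent vertices are $d$-separated by the parents of one of them. The skeleton and the unshielded colliders determine the Markov equivalence class \cite{verma}.
\end{proof}

For $m\geq\log n$ and $\delta=1/n$, the required length of the record is $O(p\log(np))$.

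\subsection{Many lags are necessary}
The following pair of processes underlies both of our lower bounds.

\begin{example}\label{ex:pair}
Consider two processes on $\{1,2,3\}$ that have only contemporaneous effects. In their original units, with $\omega=(\omega_1,\omega_2,\omega_3)$, they are
\begin{align*}
H_0\colon&\quad\X_1=\eta_1,\quad\X_2=\eta_2,\quad\X_3=\X_1+\X_2+\eta_3,&\omega&=(1,1,1),\\
H_1\colon&\quad\X_1=\eta_1,\quad\X_3=\X_1+\eta_3,\quad\X_2=\tfrac12\X_3-\tfrac12\X_1+\eta_2,&\omega&=(1,\tfrac12,2).
\end{align*}
Both have the same law, with covariances $\Sigma_{1,1}=\Sigma_{2,2}=\Sigma_{1,3}=\Sigma_{2,3}=1$, $\Sigma_{1,2}=0$ and $\Sigma_{3,3}=3$. Their skeletons differ, since only $H_1$ has the link $1\to2$. In standardised units, both are $(2,3)$-regular, and all link coefficients have modulus at least $1/\sqrt2$. After a bounded perturbation with $\sigma\leq1/12$, all lag polynomials of links still have modulus greater than $1/2$ on $S^1$.
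\end{example}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\geq3$, $m\geq1$, $\sigma\leq1/12$ and $n'=\lfloor n/3\rfloor$. Consider bounded perturbations, at the lags $0,\dots,m-1$, of $(2,3)$-regular processes on acyclic, fully observed process graphs with $n$ vertices. There are absolute constants $C,c>0$ such that:
\begin{enumerate}
\item For one such process, all links have lag polynomials of modulus greater than $1/2$ on $S^1$, and yet with probability at least $1-e^{-\sqrt{n'}}$ some link $x\to y$ has $\max_{S^1}\rho_{x,y\mid\emptyset}\leq C(n')^{-1/(6m)}$.
\item Any method that recovers the skeleton with probability at least $1/2$ for each such process needs $T\geq cn^{2/(3m)}$ observations.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal B\subset\R^m$ be the convex set of coefficient vectors with $\max_{S^1}|\xi_e|\leq\sigma$, and let $0<\eps\leq1$. By a change of variables, the Gaussian measure of $\eps\mathcal B$ is at least $\eps^m$ times that of $\mathcal B$. So in either process of Example \ref{ex:pair}, with probability at least $\eps^{3m}$, all perturbations have modulus at most $\eps\sigma$ on $S^1$. We call this event $\mathcal E$. On $\mathcal E$, the spectrum in the original units is uniformly within $C'\eps$ of the constant matrix $\Sigma$, with $C'$ absolute.

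(1) Take $n'$ disjoint copies of $H_1$, leave the remaining vertices isolated, and let $\eps^{3m}=(n')^{-1/2}$. With probability at least $1-e^{-\sqrt{n'}}$, the event $\mathcal E$ occurs in some copy. In that copy $\rho_{1,2\mid\emptyset}\leq C\eps$.

(2) Let each of the $n'$ triples independently be $H_0$ or $H_1$ with probability $1/2$. On $\mathcal E$, the covariance of the $3T$ observations of a triple is within $C'\eps$ of $I_T\otimes\Sigma$ in operator norm. For small $\eps$, the Kullback--Leibler divergence from the unperturbed law is then $O(T\eps^2)$. Choose $\eps=c'/\sqrt T$ with a small absolute constant $c'$. By Pinsker's inequality, the law of the observations given $\mathcal E$ is within total variation distance $1/4$ of the unperturbed law, under both $H_0$ and $H_1$.

Consequently, the laws of the observations under $H_0$ and $H_1$, averaged over the perturbation, have overlap at least $\eps^{3m}/2$. The Bayes error for one triple is thus at least $\eps^{3m}/4$. The triples are independent, so any method classifies all of them correctly with probability at most $\exp(-n'\eps^{3m}/4)$. If this is at least $1/2$, then $n'\eps^{3m}\leq3$. Hence $T\geq(c')^2(n'/3)^{2/(3m)}\geq cn^{2/(3m)}$.
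\end{proof}

The first part shows that $\log n$ is the right order for $m$ in Theorem \ref{thm:strong}(2). The second shows that a factor $n^{\Theta(1/m)}$ in the sample size cannot be avoided. In both parts the obstruction is a near cancellation between strong links.

\section{Discussion}
The separation theorems of \cite{part2} say that cancellations in the spectrum of an SVAR process are non-generic. We have shown that near cancellations are exponentially rare in the number of perturbed lags, with constants that depend only on the neighbourhood of the connecting treks. For regular processes with logarithmically many perturbed lags, strong faithfulness for short connections therefore holds with high probability and need not be assumed. This gives a statistical reason to prefer the process graph, in addition to the combinatorial one: tests on the process graph have a margin that tests for individual lags lack.

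For a fully observed process, one could also fit a sparse autoregression and read off the lagged links. Coherence tests have the advantage that they apply unchanged in the presence of latent processes. Moreover, coherences do not change if each series is passed through its own unknown invertible filter. The margins in Theorems \ref{thm:main} and \ref{thm:strong} therefore hold for such recordings too. Theorem \ref{thm:main} also bears on effect identification. When $X$ is a set of instrumental processes for $Y$, the coherence $\kappa_{X,Y}$ measures their strength, and the theorem bounds the probability that they are weak.

The results have limitations. They concern random coefficients, and they give little for links that act at very few lags or whose coefficients decay quickly with the lag. The constants in Sections \ref{sec:faithful} and \ref{sec:samples} are large, and our upper and lower bounds on the sample size differ in the constant in the exponent. We give no guarantee for long connections at a fixed sample size, although FCI may need them. Finally, we have not treated the matrices in the latent factor half-trek criterion of \cite{part2}, which involve residuals of links identified earlier. Extending Theorem \ref{thm:main} to them would be a step towards finite-sample guarantees for that criterion.

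\appendix
\section{Trek systems and open walks}\label{app:graph}
\begin{proof}[Proof of Lemma \ref{lem:graph}]
(1) By the Cauchy--Binet formula,
\[
\det[\Theta]_{Y^c,X^c}=\sum_{|U|=|X|}\overline{\det[A]_{U^c,Y^c}}\,\det[A]_{U^c,X^c}.
\]
If $\det[A]_{U^c,X^c}\neq0$, there is a bijection $X^c\to U^c$ that maps each vertex to itself or to one of its children. Iterating it from each $u\in U$ until $X$ is reached gives vertex-disjoint paths from $U$ onto $X$. The same holds for $Y$. So a non-zero term yields a trek system, and the claim follows from \eqref{eq:jacobi}.

(2) Consider a trek system from $Z\cup\{x\}$ to $Z\cup\{y\}$. Start with the trek whose left end is $x$. If its right end is $u\in Z$, continue with the trek whose left end is $u$, and so on. No trek is repeated, and the chain ends at $y$. Each $u\in Z$ is the end of a left path and of a right path, so it occurs nowhere else on either side. If $u$ is a top, its trek consists of $u$ alone and is not in the chain. Hence the junctions of the chain are colliders in $Z$, and all other interior vertices are non-colliders outside $Z$. The chain is an open walk, and it is no longer than the system.

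For the converse, form a directed graph on the symbols $v^-$ and $v^+$, $v\in V$. For each link $v\to w$ with $v\notin Z$, it has arcs $w^-\to v^-$ and $v^+\to w^+$ of length one. It also has arcs of length zero, namely $v^-\to v^+$ for $v\notin Z$ and $v^+\to v^-$ for $v\in Z$. An open walk lifts to a directed walk from $x^-$ to $y^+$ of the same length, which we shorten to a path. Its maximal runs of minus symbols, read backwards, are disjoint directed paths of $G$ that end in $Z\cup\{x\}$. Its maximal runs of plus symbols are disjoint directed paths that end in $Z\cup\{y\}$. Each minus run shares its top with the following plus run. For $u\in Z$, the path visits either both of $u^+,u^-$ or neither. Adding a one-vertex trek for each unvisited $u\in Z$ gives a trek system that is no longer than the walk.
\end{proof}

\section{Negative moments of forms in Gaussian variables}\label{app:column}
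\begin{proof}[Proof of Lemma \ref{lem:column}]
Put $\mu_0=c_0$, and define $t_i^\circ$ like $t_i$, with the $\mu_i$ in place of the $c_i$.

\textsc{Step 1: second moments.} In case (1),
\[
\E|Q|^2=\Big|\sum_{i\geq0}\gamma_i\mu_i\Big|^2+\tau^2\sum_{i\geq1}|\gamma_i|^2.
\]
We claim that
\begin{equation}\label{eq:linear}
\Big|\sum_{i\geq0}\gamma_i\mu_i\Big|^2+\tau^2\sum_{i\geq1}|\gamma_i|^2\geq(t_j^\circ|\gamma_j|)^2\quad\text{for all }j.
\end{equation}
This is clear for $j\geq1$. For $j=0$, apply the Cauchy--Schwarz inequality to
\[
|\gamma_0\mu_0|\leq\Big|\sum_{i\geq0}\gamma_i\mu_i\Big|+\sum_{i\geq1}\frac{|\mu_i|}\tau\cdot\tau|\gamma_i|.
\]
In case (2), the variables $\zeta_j$, $\bar\zeta_i$ and $\bar\zeta_i\zeta_j-\delta_{i,j}\tau^2$ are orthogonal. Hence $\E|Q-\E Q|^2$ equals
\[
\tau^4\sum_{i,j\geq1}|\gamma_{i,j}|^2+\tau^2\sum_{i\geq1}\Big|\sum_{j\geq0}\gamma_{i,j}\mu_j\Big|^2+\tau^2\sum_{j\geq1}\Big|\sum_{i\geq0}\gamma_{i,j}\bar\mu_i\Big|^2.
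\]
Apply \eqref{eq:linear} to row $i$ if $i\geq1$, and to column $j$ otherwise. This gives $\E|Q-\E Q|^2\geq(t_i^\circ t_j^\circ|\gamma_{i,j}|)^2$ for $(i,j)\neq(0,0)$.

\textsc{Step 2: negative moments.} Let $0<r<1$. We use the identity
\begin{equation}\label{eq:mellin}
|x|^{-r}=\frac2{\Gamma(r/2)}\int_0^\infty y^{r-1}e^{-y^2|x|^2}\,dy.
\end{equation}
In case (1), $Q$ is a constant $\mu$ plus a circular variable with some variance $v^2\geq0$. Using $e^{-x}\leq1/(1+x)$ for $x\geq0$, we get
\[
\E e^{-y^2|Q|^2}=\frac1{1+y^2v^2}\exp\Big(-\frac{y^2|\mu|^2}{1+y^2v^2}\Big)\leq\frac1{1+y^2\E|Q|^2}.
\]
By \eqref{eq:mellin}, $\E|Q|^{-r}\leq C_r(\E|Q|^2)^{-r/2}$.

In case (2), let $Q'$ be the one of $\re Q$ and $\im Q$ that has the larger variance $v^2$, so that $v^2\geq\frac12\E|Q-\E Q|^2$. After a unitary change of variables and a rescaling,
\[
Q'=\mathrm{const}+\sum_j\big(h_j|\zeta'_j|^2+2\re(u_j\zeta'_j)\big),\qquad v^2=\sum_j(h_j^2+2|u_j|^2),
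\]
with real $h_j$ and independent circular $\zeta_j'$ of variance one. The characteristic function of the $j$-th summand is $(1-\mathrm{i}th_j)^{-1}\exp(-t^2|u_j|^2/(1-\mathrm{i}th_j))$. Its squared modulus is at most $(1+t^2h_j^2+2t^2|u_j|^2)^{-1}$. So $|\E e^{\mathrm{i}tQ'}|\leq(1+t^2v^2)^{-1/2}$. With an independent standard normal variable $g$, it follows that
\[
\E e^{-y^2Q'^2}=\E e^{\mathrm{i}\sqrt2\,ygQ'}\leq\E(1+2y^2g^2v^2)^{-1/2}.
\]
By \eqref{eq:mellin} and Tonelli's theorem,
\[
\E|Q|^{-r}\leq\E|Q'|^{-r}\leq\frac{2}{\Gamma(r/2)}\,(\sqrt2v)^{-r}\,\E|g|^{-r}\int_0^\infty\frac{y^{r-1}}{\sqrt{1+y^2}}\,dy.
\]
The last two factors are finite because $0<r<1$. Together with Step 1, this proves the lemma for the exponent $r$, with $t^\circ$ in place of $t$.

\textsc{Step 3: from $t^\circ$ to $t$.} Only $t_0$ differs from $t_0^\circ$. We may assume that $c_0\neq0$. Let $\mu=(\mu_i)_{i\geq1}$ and $c=(c_i)_{i\geq1}$. If $\mu=0$, then $t_0\leq t_0^\circ$. Otherwise let $\zeta$ be the component of $c-\mu$ in the direction of $\mu$, which is circular with variance $\tau^2$. Since $\|c\|\geq\big|\|\mu\|+\zeta\big|$, we have
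\[
\frac{t_0}{t_0^\circ}=\frac{(\tau^2+\|\mu\|^2)^{1/2}}{(\tau^2+\|c\|^2)^{1/2}}\leq1+\frac{|\zeta|}\tau.
\]
The right-hand side has finite moments of all orders, which are absolute constants. H\"older's inequality and Step 2 with $r=(1+s)/2$ finish the proof.
\end{proof}

\section{Estimation of partial coherences}\label{app:estimate}
The following lemma combines standard arguments from spectral estimation \cite{brillinger}.

\begin{lemma}\label{lem:estimate}
Suppose that a process of order at most $p$, with $p\geq1$, satisfies \eqref{eq:cond}. There is a constant $C=C(K,q)$ with the following property. Let $\gamma\in(0,1)$, $\delta\in(0,1/2)$, $L\geq Cp\gamma^{-2}$ and $B\geq C\gamma^{-2}\log(nL/\delta)$. Then, with probability at least $1-\delta$,
\[
|\widehat\rho_{x,y\mid Z}-\av{\rho_{x,y\mid Z}}|<\gamma/2
\]
for all observed $x,y,Z$ with $|Z|\leq q$.
\end{lemma}

\begin{proof}
All constants depend only on $K$ and $q$. By Bernstein's inequality for polynomials, the derivative of $A$ along $S^1$ has norm at most $2Kp$. So the derivative of $\sd$ has norm at most $2(2K)^4p$. Since also $\|\sd\|\leq(2K)^2$, we get
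\[
\|\sd(ze^{\mathrm{i}\theta})-\sd(z)\|\leq C'(p|\theta|)^{1/2}.
\]
The expectation of $\widehat\sd$ is the convolution of $[\sd]_{O,O}$ with the Fej\'er kernel, which is at most $\min\{L,\pi^2/(L\theta^2)\}$ for $|\theta|\leq\pi$. The bias is therefore $O((p/L)^{1/2})$.

Fix $z$ and $u,v\in O$. The real and imaginary parts of the $u$-th and $v$-th components of $\widehat\X_1(z),\dots,\widehat\X_B(z)$ form a centred Gaussian vector of dimension at most $4B$. It is the image of the data under a linear map of norm at most one, so its covariance has norm at most $(2K)^2$. The real and imaginary parts of $\widehat\sd_{u,v}(z)$ are quadratic forms of norm at most $1/B$ in this vector. Each is thus a linear combination of at most $4B$ independent $\chi_1^2$ variables, with weights of modulus at most $4K^2/B$. By Bernstein's inequality for sub-exponential variables \cite{vershynin}, it deviates from its mean by more than $t\leq1$ with probability at most $2e^{-cBt^2}$.

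Take a union bound over the at most $n^2$ entries and the $L$ frequencies. For any fixed $c'>0$ and sufficiently large $C$, all entries of $\widehat\sd$ at these frequencies are then within $c'\gamma$ of those of $\sd$, with probability at least $1-\delta$.

The partial coherence is the modulus of a smooth function of a Hermitian matrix of size at most $q+2$. It is therefore Lipschitz on the compact convex set of such matrices with eigenvalues in $[1/(8K^2),8K^2]$. For small $c'$, the estimated partial coherences are within $\gamma/4$ of the true ones at all $L$ frequencies. For the same reason, $\rho_{x,y\mid Z}$ is Lipschitz on $S^1$ with constant $O(p)$. Its average over the $L$-th roots of unity hence differs from $\av{\rho_{x,y\mid Z}}$ by $O(p/L)$, which is less than $\gamma/4$ for large $C$.
\end{proof}

\end{document}
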